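# Perfect Anti-Learning beyond the Class Symmetric Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set is perfectly anti-learning if every kernel machine with non-negative coefficients, trained on any part of it, ranks the remaining examples in exactly the wrong order. Kowalczyk and Chapelle established this behavior for class symmetric polyhedra, which have at most $d+1$ vertices in $\mathbb R^d$. For radial kernels, we determine which class sizes, dimensions and tolerances to distortion are possible when no symmetry is assumed. In particular, classes of sizes $p\le q$ can be perfectly anti-learning in $\mathbb R^d$ if and only if $\mathbb R^{d-p+1}$ contains $q$ unit vectors with pairwise inner products below $1/(p+1)$. We also show that every positive definite kernel matrix admits labels on which the support vector machine without bias fails all leave-one-out tests, and we prove a converse valid for every training size.

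## 1 Introduction

A classifier that fits its training examples is expected to do at least as well as guessing on new ones. On some data it does systematically worse. This behavior, known as *anti-learning*, has been reported for biological as well as synthetic data [9, 10]. Kowalczyk and Chapelle [10] analysed it for positive definite kernel matrices whose entries depend only on the classes: the diagonal is constant, and the normalized similarity is $c_y$ inside class $y$ and $c_0$ between the classes. Their main theorem says that all kernel machines with non-negative coefficients reverse the order of all off-training examples exactly when $c_{\pm1}<c_0$. A criterion for recognizing such matrices without symmetry appears in [9]. It does not say which data can satisfy it.

In this paper we answer that question for all radial kernels. The polyhedra of [10] use one dimension per example. We show that the same conclusion can hold with exponentially many examples, and we find the exact limit for every pair of class sizes and every prescribed tolerance to distortion (Theorem 1, Section 3). The limit is the size of a spherical code. The examples attaining it come from a construction of Maehara [11]. The new part is the proof that no other data set does better (Section 2 and the Appendix). Section 3.1 derives three regimes of tolerance, in the middle one of which class symmetric sets are optimal.

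Section 3.2 removes the symmetry in a second way. For the support vector machine tested by leave-one-out, *every* positive definite kernel matrix has perfectly anti-learning labels. Conversely, perfect anti-learning of separable data by this machine at even one training size forces positive definiteness (Theorem 2). Section 4 discusses the results and earlier work.

## 2 Geometry of Anti-Learning Data

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$. We identify examples with their indices and write $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$. Except in Section 3.2, the classes have sizes $p$ and $q$ with $2\le p\le q$. By a *triple* we mean indices $(i,j,l)$ with $j\ne i$ and $y_i=y_j\ne y_l$.

### 2.1 Performance Measure

Let $U\subset S$ contain both labels. The area under the ROC curve, $\mathrm{AROC}(f,U)$, is the fraction of pairs in $U$, one positive and one negative, in which $f$ scores the positive example higher. Ties count one half. Thus

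$$\mathrm{AROC}(f,U)=0\iff \exists b\in\mathbb R\ \ \forall j\in U,\quad y_j\big(f(\mathbf x_j)+b\big)<0. \tag{1}$$

### 2.2 Repulsive Sets and Spherical Codes

**Definition 1.** *Let $1/2<\rho\le1$. The set $S$ is* $\rho$-repulsive *if*

$$D_{il}<\rho D_{ij}\qquad\text{for every triple }(i,j,l). \tag{2}$$

Condition (2) only compares distances measured from a common point. No global threshold between the two kinds of distances is assumed.

An *$s$-code* is a family of unit vectors with pairwise inner products strictly less than $s$. It is *one-sided* if some linear functional is positive on all its vectors. We call $S$ *separable* if an affine hyperplane strictly separates the classes. Put

$$s(\rho,p):=1-\frac1{2\rho-1+1/p},\qquad\text{so that}\qquad s(1,p)=\frac1{p+1}.$$

The following lemma is the main technical result.

**Lemma 1.** *If $\mathbb R^d$ contains a $\rho$-repulsive set with class sizes $p\le q$, then $d\ge p$ and $\mathbb R^{d-p+1}$ contains an $s(\rho,p)$-code of size $q$. If the set is separable, the code can be chosen one-sided.*

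The proof is in the Appendix. The next example shows that the lemma loses nothing. For $\rho=1$ it is Maehara's construction [11].

*Example 1 (Simplex and code).* Take an $s(\rho,p)$-code $\mathbf c_1,\dots,\mathbf c_q\in\mathbb R^{d-p+1}$ with largest pairwise inner product $s'$. Choose $R>0$ with

$$\frac1{2(1-s')}<R^2<\frac1{2(1-s(\rho,p))}=\rho-\frac{p-1}{2p}.$$

In $\mathbb R^{p-1}\times\mathbb R^{d-p+1}$, let one class be a regular simplex with unit edges centered at the origin of the first factor. Let the other class consist of the points $(0,R\mathbf c_i)$. Squared distances inside the classes are at least $1$, and those between the classes equal $R^2+\frac{p-1}{2p}<\rho$. So the set is $\rho$-repulsive. If the code is one-sided, some linear functional vanishes on the first class and is positive on the second, so the set is separable. □

## 3 Perfect Anti-Learning Theorem

**Standing Assumption.** Until Section 3.2, a training set $T\subset S$ and its complement each contain both labels.

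As in [10], for a symmetric matrix $k=[k_{ij}]$ let $\mathrm{CONE}(k,T)$ be the set of functions

$$f(\mathbf x_j)=\sum_{i\in T}\alpha_iy_ik_{ij},\qquad \alpha\ge0,\ \alpha\ne0.$$

Up to a bias, this class includes support vector machines and perceptrons. We call $k$ *perfectly anti-learning* if $\mathrm{AROC}(f,S\setminus T)=0$ for all $T$ and all $f\in\mathrm{CONE}(k,T)$. The next criterion is known, see [9], and we include its short proof.

**Proposition 1.** *The matrix $k$ is perfectly anti-learning if and only if $k_{ij}<k_{il}$ for every triple $(i,j,l)$.*

*Proof.* If the inequalities hold, there are numbers $b_i$ with $y_iy_j(k_{ij}-b_i)<0$ for all $j\ne i$. Then (1) holds on $S\setminus T$ with $b=-\sum_{i\in T}\alpha_iy_ib_i$.

Conversely, given a triple, take $l'\ne l$ in the class of $l$, put $T=\{i,l'\}$, and use $\alpha_i=1$, $\alpha_{l'}=0$. The resulting function strictly misorders $j$ and $l$ only if $k_{ij}<k_{il}$. □

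For a class symmetric matrix this is the condition $c_{\pm1}<c_0$ of [10].

Fix a strictly decreasing function $\varphi:[0,\infty)\to\mathbb R$. It defines the *radial kernel* $k_{ij}=\varphi(D_{ij})$. Gaussian kernels have this form. So does every positive semidefinite kernel with constant diagonal $r^2$, viewed in its feature space, where $k_{ij}=r^2-D_{ij}/2$. This covers all class symmetric kernels of [10].

A *$\rho$-distortion* of the radial kernel is any matrix $k_{ij}=\varphi(\theta_{ij}D_{ij})$ with $\theta_{ij}=\theta_{ji}\in[\rho,1]$. For $\rho=1$ it is the kernel itself.

**Theorem 1.** *Let $2\le p\le q$ and $1/2<\rho\le1$. The following conditions are equivalent.*

*(i) There is a data set in $\mathbb R^d$ with class sizes $p,q$ on which every $\rho$-distortion of the radial kernel is perfectly anti-learning.*

*(ii) There is a $\rho$-repulsive set in $\mathbb R^d$ with class sizes $p,q$.*

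*(iii) We have $d\ge p$, and $\mathbb R^{d-p+1}$ contains an $s(\rho,p)$-code of size $q$.*

*They remain equivalent if the sets in (i) and (ii) are required to be separable and the code in (iii) to be one-sided.*

*Proof.* By Proposition 1, a set has the property in (i) exactly when $\theta_{il}D_{il}<\theta_{ij}D_{ij}$ for all triples and all admissible $\theta$. The worst choice is $\theta_{il}=1$, $\theta_{ij}=\rho$, which gives (2). Hence (i) and (ii) describe the same sets. Lemma 1 gives (ii) ⇒ (iii), and Example 1 gives (iii) ⇒ (ii). □

*Example 2.* The elevated XOR of [10] has four points in $\mathbb R^3$. Take $d=3$ and $\rho=1$. Condition (iii) forces $p=2$ and asks for a $\frac13$-code in the plane. The regular pentagon qualifies, since $\cos72^\circ<\frac13$, while six vectors do not. So the largest perfectly anti-learning set in $\mathbb R^3$ has exactly seven points, for example a suitable pentagonal bipyramid. □

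### 3.1 Three Regimes of Tolerance

Let $d_\rho(p,q)$ be the least dimension in which the conditions of Theorem 1 hold.

**Corollary 1.**

*(a) If $\rho\le1-\frac1{2p}-\frac1{2q}$, the conditions hold in no dimension.*

*(b) If $1-\frac1{2p}-\frac1{2q}<\rho\le1-\frac1{2p}$, then $d_\rho(p,q)=p+q-2$. This is attained by a set whose distances depend only on the classes.*

*(c) If $\rho>1-\frac1{2p}$, then $s=s(\rho,p)$ is positive and*

$$\log_3q\ \le\ d_\rho(p,q)-p+1\ \le\ \min\big\{\lceil q/2\rceil,\ \lceil 2s^{-2}\ln q\rceil\big\}.$$

*Proof.* The three ranges correspond to $s\le-\frac1{q-1}$, to $-\frac1{q-1}<s\le0$, and to $s>0$.

The average pairwise inner product of $q$ unit vectors is at least $-\frac1{q-1}$, which gives (a). Any $q$ vectors with negative pairwise inner products span at least $q-1$ dimensions, and the regular simplex attains this. That gives (b).

In (c), the signed coordinate vectors give the bound $\lceil q/2\rceil$. For a maximal $s$-code in $\mathbb R^{d'}$, the caps $\{\mathbf x:\mathbf x\cdot\mathbf c_i\ge s\}$ cover the unit sphere. Each has normalized measure at most $e^{-d's^2/2}$ [1, Lemma 2.2], so the code has at least $e^{d's^2/2}$ vectors. Finally, $s\le\frac13$, so the balls of radius $\frac12$ around the vectors of any $s$-code are disjoint. Comparing volumes gives $q\le3^{d'}$. □

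Thus, for fixed $p$, the dimension drops from $q+O(1)$ to $\Theta(\log q)$ as $\rho$ passes $1-\frac1{2p}$. One more coordinate places these examples in the setting of [10], with separable data on a sphere.

**Corollary 2.** *A perfectly anti-learning positive semidefinite matrix with constant diagonal and class sizes $p\le q$ has rank at least $d_1(p,q)$. There is such a matrix of rank at most $d_1(p,q)+1$ whose classes are separable in feature space.*

*Proof.* The first claim is Theorem 1 applied in feature space. For the second, use Example 1 with $R^2\ne\frac{p-1}{2p}$, and append to each $\mathbf x_i$ the coordinate $(L-\|\mathbf x_i\|^2)^{1/2}$. All norms become equal, and the new coordinate separates the classes. Distances inside the classes are unchanged. The change in the other distances tends to $0$ as $L\to\infty$, so (2) survives for large $L$. □

In particular, whenever $p\le q\le\exp\big((d-p+1)/(2(p+1)^2)\big)$, there is a data set in $\mathbb R^{d+1}$ on which the hard margin linear SVM has training accuracy $1$ and test AROC $0$ for every split.

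### 3.2 From an Arbitrary Kernel to Anti-Learning

We now fix an arbitrary positive semidefinite $n\times n$ matrix $k_{ij}=\Phi(\mathbf x_i)\cdot\Phi(\mathbf x_j)$, with $n\ge2$, and vary the labels. Write $\mathbf z_i=y_i\Phi(\mathbf x_i)$.

In this subsection machines have no bias, and a training set may be any non-empty proper subset. Labels are *realizable* if some vector has positive inner product with every $\mathbf z_i$. The SVM trained on $T$ is the shortest vector $\mathbf w_T$ with $\mathbf w_T\cdot\mathbf z_i\ge1$ for all $i\in T$. It is a non-zero non-negative combination of these $\mathbf z_i$. It *errs* on $j$ if $\mathbf w_T\cdot\mathbf z_j\le0$, in agreement with the definition of accuracy in [10].

**Theorem 2.** *The following conditions are equivalent.*

*(i) The matrix $k$ is positive definite.*

*(ii) For some realizable labels, the SVM trained on any $n-1$ examples errs on the remaining one.*

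*(iii) For some realizable labels and some $1\le m<n$, the SVM trained on any $m$ examples errs on all the others.*

*If (i) holds and no signed sum $\sum_{j\ne i}\pm(k^{-1})_{ij}$ vanishes, then all errors in (ii) can be made strict.*

*Proof.* (i) ⇒ (ii). The feature vectors are independent, so all labels are realizable. Choose $y\in\{\pm1\}^n$ maximizing $y^\top k^{-1}y$. Let $M_{ij}=y_iy_j(k^{-1})_{ij}$, which is the inverse of the Gram matrix of the $\mathbf z_i$, and let $a=M\mathbf 1$. Flipping $y_i$ changes $y^\top k^{-1}y$ by $-4\sum_{j\ne i}M_{ij}$. Hence

$$a_i\ge M_{ii}>0\qquad\text{for all }i,$$

and $a_i>M_{ii}$ under the condition on signed sums.

Leave out example $i$. Write the SVM solution as $\mathbf w=\sum_j\beta_j\mathbf z_j$ with $\beta_i=0$, and put $\delta_j=\mathbf w\cdot\mathbf z_j-1$ for all $j$. Then $M\delta=\beta-a$. Feasibility gives $\delta_j\ge0$ for $j\ne i$, and complementary slackness gives $\beta\cdot\delta=0$. Therefore

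$$\delta^\top M\delta=-a\cdot\delta\le-a_i\delta_i.$$

By the Cauchy–Schwarz inequality,

$$a_i^2=(M\delta)_i^2\le M_{ii}\,\delta^\top M\delta\le-M_{ii}a_i\delta_i.$$

So $\mathbf w\cdot\mathbf z_i\le1-a_i/M_{ii}\le0$, with strict final inequality when $a_i>M_{ii}$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). We first show that for every $U\subset S$ with $|U|\ge m$ there is a vector $\mathbf w$ with

$$\mathbf w\cdot\mathbf z_i>0\quad(i\in U),\qquad \mathbf w\cdot\mathbf z_i\le0\quad(i\notin U). \tag{3}$$

For a probability vector $\lambda$ on the $m$-subsets of $U$, put $\mathbf w(\lambda)=\sum_T\lambda_T\mathbf w_T$. Associate with $\lambda$ all probability vectors supported on those $T$ that minimize $\sum_{i\in T}\mathbf w(\lambda)\cdot\mathbf z_i$. This correspondence has a closed graph and non-empty convex values, so it has a fixed point $\lambda$ by Kakutani's theorem [8]. The vector $\mathbf w=\mathbf w(\lambda)$ satisfies the second half of (3), because every $\mathbf w_T$ does.

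Let $\theta$ be the $m$-th smallest of the scores $\mathbf w\cdot\mathbf z_i$, $i\in U$. An example with score below $\theta$ belongs to every $T$ with $\lambda_T>0$, so its score is positive. Moreover, $\mathbf w$ is a non-trivial non-negative combination of vectors with scores at most $\theta$. Realizability gives $\mathbf w\ne0$, and then $\mathbf w\cdot\mathbf w>0$ forces $\theta>0$. This proves (3).

Suppose now that the $\mathbf z_i$ are dependent. By realizability, a dependence has coefficients of both signs. So we can write

$$\sum_{i\in U}c_i\mathbf z_i=\sum_{i\in V}c_i\mathbf z_i,\qquad c_i>0,\qquad\sum_{i\in U}c_i\ge\sum_{i\in V}c_i,$$

with $U,V$ disjoint and non-empty. If $|U|\ge m$, this contradicts (3).

Otherwise there are $m$-sets that contain $U$ but not all of $V$. Choose one, $T$, with $\|\mathbf w_T\|$ largest, and let $j\in V\setminus T$. We have

$$\sum_{i\in V}c_i\,\mathbf w_T\cdot\mathbf z_i\ \ge\ \sum_{i\in U}c_i\ \ge\ \sum_{i\in V}c_i .$$

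Since $\mathbf w_T\cdot\mathbf z_j\le0$, some $i\in V$ has score above $1$, and necessarily $i\in T$. Its constraint is inactive, so $\mathbf w_T$ is also the unique solution for $T\setminus\{i\}$.

Put $T'=(T\setminus\{i\})\cup\{j\}$. The vector $\mathbf w_{T'}$ is feasible for $T\setminus\{i\}$ and differs from $\mathbf w_T$, so it is longer. But $T'$ contains $U$ and misses $i\in V$, contradicting the choice of $T$. □

## 4 Discussion

**Relation to graph embeddings.** If one threshold separates the within-class distances from the between-class distances, the data represent a complete bipartite graph as a unit ball graph. Maehara [11] gave bounds on the dimension of such representations and exact values for $p\le3$, $q\le10$. The published general bounds do not meet: for $p=q$, those recorded in [7] are $p<d\le1.5p$. Theorem 1 shows that the simplex-and-code construction is optimal for all class sizes. It does so under the weaker, pointwise condition (2), for every tolerance $\rho$, and also for separable data.

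**Bounds for codes.** The largest size of a spherical code is unknown in general, so outside the first two regimes Theorem 1 is an exact reduction rather than a closed formula. Every bound for codes transfers. For instance, Balla [2] proved that when $0\le s=o(r^{-2/3})$, the largest number of unit vectors in $\mathbb R^r$ with pairwise inner products at most $s$ is $(2+o(1))r$. Hence $d_1(p,q)=p+(\frac12+o(1))q$ as $p\to\infty$ with $p\le q=o(p^{3/2})$.

**Anti-learning with large samples.** In the examples of [10], the training set is never larger than the dimension. By Theorem 1, only the smaller class is limited in this way. There is no conflict with VC theory, since AROC depends on both classes however rare one of them is.

**Anti-learning without symmetry.** Daga and Ramu [6] showed that, for dot product kernels on the Boolean cube with non-constant spectrum, leave-one-out ridge regression is wrong everywhere on some parity function. Theorem 2 needs no structure in the kernel. Its first implication also covers ridge regression with any kernel and any ridge $\lambda>0$: replace $k$ by $k+\lambda I$ and note that $\delta_j=0$ for $j\ne i$. In exchange for this generality, the existence statement concerns leave-one-out tests and a fixed algorithm.

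**Sources of the methods.** Spectral arguments for ball representations of graphs appear in [4, 7]. The Lorentzian model of spheres used in the Appendix is classical, and Step 5 there follows Chandrasekaran's method for linear complementarity problems [5]. Choosing signs to maximize a quadratic form, as in Theorem 2, is Bang's argument [3].

**Future research.**

1. Decide which of the two ranks in Corollary 2 is the least possible for given $p,q$.
2. Find the analogue of Theorem 1 for more than two classes.
3. Characterize the kernels that admit labels as in Theorem 2(iii) for a given $m<n-1$.

## Conclusions

For radial kernels, the possible sizes of perfectly anti-learning data are determined exactly by spherical codes. Class symmetric sets are optimal near the largest possible tolerance to distortion, while at smaller tolerances the number of examples can be exponential in the dimension. For the SVM without bias, linear independence alone guarantees labels on which every leave-one-out test fails.

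## References

1. K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, 1–58.
2. I. Balla, *Small codes*, arXiv:2305.19047.
3. T. Bang, *A solution of the "plank problem"*, Proc. Amer. Math. Soc. **2** (1951), 990–993.
4. Y. Bilu and N. Linial, *Monotone maps, sphericity and bounded second eigenvalue*, arXiv:math/0401293.
5. R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch **7** (1970), 263–268.
6. M. Daga and S. P. Ramu, *Which functions do neural networks get wrong? A census of small networks on Boolean functions*, arXiv:2612.44259.
7. R. David, Karthik C. S. and B. Laekhanukit, *On the complexity of closest pair via polar-pair of point-sets*, arXiv:1608.03245.
8. S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J. **8** (1941), 457–459.
9. A. Kowalczyk, *Classification of anti-learnable biological and synthetic data*, Proc. PKDD, 2007.
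10. A. Kowalczyk and O. Chapelle, *An analysis of the anti-learning phenomenon for the class symmetric polyhedron*, Proc. ALT 2005, LNAI 3734.
11. H. Maehara, *Dispersed points and geometric embedding of complete bipartite graphs*, Discrete Comput. Geom. **6** (1991), 57–67.

## Appendix: Proof of Lemma 1, Section 2

Put $\kappa=1/\rho-1\ge0$ and $s=s(\rho,p)$. Inequalities between vectors are entrywise. We use three standard facts.

- A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse.
- The least eigenvalue of a symmetric matrix with negative off-diagonal entries is simple and has a positive eigenvector (Perron–Frobenius).
- Any $m$ vectors with negative pairwise inner products span at least $m-1$ dimensions, and $m$ dimensions if they are one-sided.

**Step 1: High dimensions.** Let $\bar D_p,\bar D_q$ be the mean squared distances between distinct points of each class, and $\bar D_0$ the mean between the classes. The squared distance between the centroids is

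$$\bar D_0-\tfrac12\big(1-\tfrac1p\big)\bar D_p-\tfrac12\big(1-\tfrac1q\big)\bar D_q\ \ge\ 0.$$

Averaging (2) gives $\bar D_0<\rho\bar D_p$ and $\bar D_0<\rho\bar D_q$. Hence $\rho>1-\frac1{2p}-\frac1{2q}$, that is, $s>-\frac1{q-1}$.

So the regular simplex in $\mathbb R^{q-1}$ is an $s$-code. Appending a small common coordinate and normalizing gives a one-sided $s$-code in $\mathbb R^q$. This proves the first assertion of the lemma when $d\ge p+q-2$, and the second when $d\ge p+q-1$.

**Step 2: The case $p=2$.** After a similarity, the smaller class is $(\pm\frac12,0)\in\mathbb R\times\mathbb R^{d-1}$. Write the other points as $(u_i,\mathbf z_i)$. Condition (2), applied at the two points of the smaller class, gives $(|u_i|+\frac12)^2+\|\mathbf z_i\|^2<\rho$. Thus $V_i:=\frac14-u_i^2>0$ and

$$\|\mathbf z_i\|^2<\rho-\big(|u_i|+\tfrac12\big)^2\le(4\rho-1)V_i.$$

The last inequality holds because the difference is $|u_i|\big(1-(4\rho-2)|u_i|\big)\ge0$.

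For $j\ne i$ in the larger class, average $\rho D_{ji}>D_{jl}$ over the two choices of $l$ with weights $\frac12\pm u_i$. This gives

$$\rho D_{ij}>(u_i-u_j)^2+V_i+\|\mathbf z_j\|^2.$$

Expanding $D_{ij}$, we obtain

$$2\,\mathbf z_i\cdot\mathbf z_j<\|\mathbf z_i\|^2-(1+\kappa)V_i-\kappa\|\mathbf z_j\|^2\le a\|\mathbf z_i\|^2-\kappa\|\mathbf z_j\|^2,$$

where $a=1-\frac{1+\kappa}{4\rho-1}$. The first inequality shows that $\mathbf z_i\ne0$.

Direct calculation gives $a-\kappa=2s$ and $a+\kappa\ge0$. Order $i,j$ so that $\lambda=\|\mathbf z_i\|/\|\mathbf z_j\|\le1$. The function $a\lambda-\kappa/\lambda$ is non-decreasing on $(0,1]$, so

$$\frac{2\,\mathbf z_i\cdot\mathbf z_j}{\|\mathbf z_i\|\|\mathbf z_j\|}<a\lambda-\frac\kappa\lambda\le2s.$$

The normalized $\mathbf z_i$ are the required code. If they are not one-sided, then $0$ lies in the convex hull of the $\mathbf z_i$. Since all $|u_i|<\frac12$, the convex hulls of the two classes then meet, so $S$ is not separable.

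From now on $p\ge3$.

**Step 3: An auxiliary matrix.** By (2), we can choose $r_i>0$ with $D_{il}<r_i<\rho D_{ij}$ for every triple $(i,j,l)$. Define

$$Z_{ij}=y_iy_j\Big(\frac{r_i+r_j}2-D_{ij}\Big),\qquad N_{ij}=-Z_{ij}\quad(i\ne j).$$

Then $Z_{ii}=r_i$. For opposite labels $D_{ij}<\min(r_i,r_j)$, and for equal labels $D_{ij}>(1+\kappa)\max(r_i,r_j)$. Hence, for $i\ne j$,

$$N_{ij}>\tfrac12|r_i-r_j|,\qquad\text{and}\qquad N_{ij}>\kappa\max(r_i,r_j)\ \text{ if }y_i=y_j. \tag{4}$$

Expanding the squared distances also gives

$$v^\top Zv=2\Big\|\sum_iv_iy_i\mathbf x_i\Big\|^2\ge0\qquad\text{whenever }y\cdot v=0. \tag{5}$$

Suppose that $Z$ is positive semidefinite. If $(v_iy_i)_i$ is an affine dependence of the points, then (5) gives $v\in\ker Z$. By Perron–Frobenius, this kernel is trivial or is spanned by a positive vector. So $d\ge p+q-2$. A dependence with $v>0$ makes the convex hulls of the classes meet, so separable data have $d\ge p+q-1$. Step 1 finishes this case.

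Otherwise $Zu=-\mu u$ for some $\mu>0$ and $u>0$. By (5), $y\cdot u\ne0$. Exchanging the two labels leaves $Z$ unchanged, so assume $y\cdot u>0$. Then

$$g\ge0,\quad y\cdot g<0\quad\Longrightarrow\quad g^\top Zg>0. \tag{6}$$

Indeed, take $c>0$ with $y\cdot(g+cu)=0$. By (5), $g^\top Zg\ge2c\mu\,u\cdot g+c^2\mu\|u\|^2>0$.

Let $A$ be the positive class, $B$ the negative class, and $\nu=|B|\ge3$.

**Step 4: Eliminating the class $B$.** For $v\ne0$ supported on $B$, (6) gives $v^\top Zv\ge|v|^\top Z|v|>0$. So $Z_{BB}$ is positive definite and has a non-negative inverse. For $i,j\in A$ put

$$w=Z_{BB}^{-1}\mathbf 1,\qquad \sigma=\sum_{l\in B}w_l,\qquad h^i=Z_{BB}^{-1}(N_{il})_{l\in B},$$

$$H_i=\sum_{l\in B}h^i_l=\sum_{l\in B}w_lN_{il},\qquad \eta_i=1-H_i,\qquad C_{ij}=Z_{ij}-\sum_{l\in B}N_{il}h^j_l.$$

Vectors indexed by a subset are extended by zeros. We have $w,h^i\ge0$ and $\sigma>0$, and by (4),

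$$C_{ii}\le r_i,\qquad C_{ij}<-\kappa\sqrt{r_ir_j}\quad(i\ne j). \tag{7}$$

Let $W=\sum_{l\in B}r_lw_l$. Sum the equations $r_lw_l=1+\sum_{l'\in B\setminus\{l\}}N_{ll'}w_{l'}$ over $l\in B$ and use $N_{ll'}\ge\kappa r_{l'}$. This gives $W\ge\nu+(\nu-1)\kappa W$. Consequently

$$\tau^2:=\frac{1-(\nu-1)\kappa}{\nu}>0,\qquad W\ge\tau^{-2}\ge\nu.$$

We claim that for every $i\in A$,

$$C_{ii}>0\qquad\text{and}\qquad \max(\eta_i,0)^2\le\tau^2\sigma\,C_{ii}. \tag{8}$$

If $\eta_i<0$, let $g=e_i+h^i$, where $e_i$ is the coordinate vector. Then $y\cdot g=\eta_i$ and $g^\top Zg=C_{ii}$, so (6) proves the claim.

Now let $\eta_i\ge0$, so that $H_i\le1$, and write $h=h^i$. The equations defining $h$ are

$$r_lh_l=N_{il}+\sum_{l'\in B\setminus\{l\}}N_{ll'}h_{l'}\qquad(l\in B). \tag{9}$$

In particular, all $h_l$ are positive. Suppose that $N_{il}\ge r_i$ for some $l\in B$. Then $\lambda:=r_i/r_l\le h_l\le1$. For every other $l'\in B$, (9) and (4) give

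$$2r_{l'}h_{l'}>|r_i-r_{l'}|+\lambda|r_l-r_{l'}|=|r_i-r_{l'}|+|r_i-\lambda r_{l'}|\ge(1-\lambda)r_{l'}.$$

Since $\nu\ge3$, it follows that $H_i>\lambda+(\nu-1)(1-\lambda)/2\ge1$, a contradiction.

So $N_{il}<r_i$ for all $l\in B$, and therefore $C_{ii}>r_i\eta_i\ge0$. Using (4) again, together with $W\ge2$,

$$r_i\sigma\ \ge\ W-\sum_{l\in B}w_l|r_i-r_l|\ \ge\ W-2H_i\ \ge\ W\eta_i\ \ge\ \tau^{-2}\eta_i.$$

Thus $\eta_i^2\le\tau^2\sigma r_i\eta_i\le\tau^2\sigma C_{ii}$, which proves (8).

**Step 5: Correcting the negative $\eta_i$.** Call a set $J\supseteq B$ *admissible* if $Z_{JJ}$ is positive definite and the vector $\alpha=-Z_{JJ}^{-1}y_J$ satisfies

$$\alpha\ge w,\qquad \alpha^\top Z\alpha\ge\sigma.$$

The set $B$ is admissible, with $\alpha=w$. Take a maximal admissible $J$ with its vector $\alpha$, and put

$$t=y+Z\alpha,\qquad\gamma=\alpha^\top Z\alpha\ge\sigma.$$

Then $t$ vanishes on $J$. Suppose that $t_i<0$ for some $i\notin J$. The vector

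$$g=e_i+Z_{JJ}^{-1}(N_{ij})_{j\in J}\ \ge\ 0$$

satisfies $(Zg)_J=0$. Hence $\alpha^\top Zg=0$ and $y\cdot g=t\cdot g=t_i<0$. By (6), the Schur complement $g^\top Zg=(Zg)_i$ is positive, so $Z$ is positive definite on $J\cup\{i\}$.

Let $\alpha'=\alpha+|t_i|\,g/(g^\top Zg)$. Then $y+Z\alpha'$ vanishes on $J\cup\{i\}$. Also $\alpha'\ge\alpha$ and $\alpha'^\top Z\alpha'\ge\gamma$. So $J\cup\{i\}$ is admissible, a contradiction.

Therefore $t\ge0$. For $i\in A\setminus J$, the inequality $\alpha\ge w$ gives $t_i=1-\sum_{j\in J}N_{ij}\alpha_j\le\eta_i$. With (8), we conclude that

$$0\le t_i\le\tau\sqrt{\gamma C_{ii}}\qquad\text{for all }i\in A. \tag{10}$$

**Step 6: The code.** Give $\mathbb R^d\times\mathbb R\times\mathbb R$ the bilinear form

$$\langle(\mathbf x,a,c),(\mathbf x',a',c')\rangle=\mathbf x\cdot\mathbf x'+ac'+a'c,$$

which has signature $(d+1,1)$. Put

$$\zeta_i=y_i\big(\sqrt2\,\mathbf x_i,\ 1,\ \tfrac12r_i-\|\mathbf x_i\|^2\big),\qquad \omega=(0,0,1)+\sum_j\alpha_j\zeta_j.$$

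Then $\langle\zeta_i,\zeta_j\rangle=Z_{ij}$ and $\langle\omega,\zeta_i\rangle=t_i$. Since $\alpha\cdot t=0$, we also have $\langle\omega,\omega\rangle=2\alpha\cdot y+\gamma=-\gamma$.

As $t$ vanishes on $B$, the vectors $\omega$ and $\zeta_l$, $l\in B$, span a subspace of signature $(\nu,1)$. Its orthogonal complement $E$ is therefore Euclidean, of dimension $d-\nu+1$. For $i\in A$ define

$$\mathbf z_i=\zeta_i+\sum_{l\in B}h^i_l\zeta_l+\frac{t_i}\gamma\,\omega.$$

These vectors lie in $E$ and satisfy

$$\langle\mathbf z_i,\mathbf z_j\rangle=C_{ij}+\frac{t_it_j}\gamma.$$

They are non-zero by (8). By (10), we may write $t_i/\sqrt{\gamma C_{ii}}=\tan\psi_i$ with $0\le\psi_i\le\arctan\tau$. For $i\ne j$, (7) gives

$$\begin{aligned}
\frac{\langle\mathbf z_i,\mathbf z_j\rangle}{\|\mathbf z_i\|\|\mathbf z_j\|}
&=\frac{C_{ij}}{\sqrt{C_{ii}C_{jj}}}\cos\psi_i\cos\psi_j+\sin\psi_i\sin\psi_j\\
&<\sin\psi_i\sin\psi_j-\kappa\cos\psi_i\cos\psi_j\\
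&\le\frac{\tau^2-\kappa}{1+\tau^2}=s(\rho,\nu).
\end{aligned}$$

The last equality uses $\rho(1+\tau^2)=2\rho-1+1/\nu$. So $E$ contains an $s(\rho,\nu)$-code of size $|A|$.

If $S$ is separable, take $\mathbf v,b$ with $y_i(\mathbf v\cdot\mathbf x_i+b)>0$ for all $i$. The functional $(\mathbf x,a,c)\mapsto\mathbf v\cdot\mathbf x/\sqrt2+ba$ is positive on every $\zeta_i$ and vanishes on $(0,0,1)$. Since $h^i,\alpha,t\ge0$, it is positive on every $\mathbf z_i$. So the code is one-sided.

**Step 7: Identifying the eliminated class.** If $\nu=p$, the proof is complete. If $\nu=q$, we have a code of size $p$ in $\mathbb R^{d-q+1}$ with inner products below $s(\rho,q)\le s$.

When $s>0$, add $q-p$ orthonormal vectors in new coordinates. This gives an $s$-code of size $q$ in $\mathbb R^{d-p+1}$ and preserves one-sidedness.

When $s\le0$, the $p$ vectors have negative pairwise inner products. Hence $d-q+1\ge p-1$, and $d-q+1\ge p$ in the separable case. Step 1 then supplies the required code. □
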